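\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Transition maps of geometric descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A diffeomorphism of the sphere is induced by the descent trajectories of a convex foliation between two concentric balls if and only if it preserves orientation, and by those of a smooth one if and only if it is isotopic to the identity. Milnor's exotic diffeomorphisms fall in the gap; they are produced by $C^\infty$ quasiconvex functions with a single non-minimizing critical level.
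\end{abstract}

\section{Introduction}

Let $f$ be a quasiconvex function on $\R^d$. Daniilidis, Drusvyatskiy and Lewis \cite{DDL} showed, under mild assumptions, that one can descend from any point to the minimum of $f$ by moving orthogonally to the sublevel sets:
\begin{equation}\label{eq:descent}
\dot x\in -N_{[f\le f(x)]}(x).
\end{equation}
For smooth $f$ these orbits are gradient curves, except that they continue through critical points where the level set remains a smooth hypersurface. Such points are called \emph{inessential singularities} in \cite{DDL}.

Let us look at all the orbits at once. If $f$ agrees with $\frac12\|x\|^2$ near the origin and near infinity, each orbit arrives along one ray and finishes along another. This defines a self-map of the unit sphere, the \emph{transition map}. Which maps occur? And can the passage through an inessential singularity produce a transition map that no ordinary gradient flow produces? There are reasons to expect rigidity. The foliation has only one scalar degree of freedom at each point, and convexity never allows two orbits to move apart.

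We answer both questions for diffeomorphisms. Every diffeomorphism isotopic to the identity is exactly the transition map of a $C^\infty$ function whose Hessian is as close to the identity as we wish. Conversely, $C^2$ functions without non-minimizing critical points give no other diffeomorphisms. General convex foliations, however, give \emph{all} orientation-preserving diffeomorphisms. The difference is real: those of the six-dimensional sphere form $28$ isotopy classes \cite{Mil,KM,Cerf}. Very little singularity is needed to reach the exotic classes. One may use a $C^{1,1}$ convex function with condition number close to one. One may also use a $C^\infty$ quasiconvex function whose level sets are all smooth and positively curved, and whose unit normal field fails to be smooth at just one point besides the minimizer. In $\R^7$, therefore, an inessential singularity can carry an exotic sphere, and then cannot be removed without changing the transition map.

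Uniqueness and stability of the orbits of \eqref{eq:descent} are studied in \cite{LMV}, and conditions under which their flow is bi-Lipschitz in \cite{DS}. The planar examples of \cite{DLS,BP,DHL} make orbits spiral or oscillate. We know of no earlier description of the possible transition maps. The closest results concern controllability on diffeomorphism groups. Agrachev and Caponigro \cite{AC} treat families of vector fields stable under multiplication by functions, which gradients are not. Abdelgalil and Georgiou prove that every vector field is a sum of brackets of gradients \cite{AG1}, and that every diffeomorphism isotopic to the identity is a finite composition of optimal transport maps \cite{AG2}. Time-dependent gradient flows arise from our problem by linearization, so their work leads to an approximate version of our smooth statement. We use a bracket identity of the same kind, with a smoothing iteration in the manner of Nash \cite{Nash}, to solve the nonlinear problem exactly and uniformly over all scales.

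For exotic diffeomorphisms we borrow the classical infinite repetition trick, in the form used by Fletcher and Markovic \cite{FM} to join any such diffeomorphism to the identity by bi-Lipschitz paths. The main geometric step, which concentrates the singularity at a point, is to build a convex foliation containing a shrinking sequence of regions where the leaves are concentric spheres.

\section{Transition maps of convex foliations}

We fix $d\ge2$, put $n=d-1$, and write $\Sp$ for the unit sphere of $\R^d$. Smooth means $C^\infty$, and diffeomorphisms and isotopies are smooth unless we say otherwise. The normal cone to a convex set $Q$ at $x$ is $N_Q(x)$. A hypersurface is \emph{positively curved} if all its principal curvatures are positive.

\begin{definition}[Convex foliations and trajectories \cite{DLS,DDL}]
A \emph{convex foliation} is a family $\{S_t\}_{t\in[a,b]}$ of nonempty closed convex sets such that $S_t\subset\inter S_{t'}$ for $t<t'$, and whose \emph{leaves} $\partial S_t$ fill $S_b\setminus\inter S_a$. Let $t(x)$ be the index of the leaf through $x$. A \emph{trajectory} is an absolutely continuous curve $\gamma$ along which $t(\gamma)$ strictly decreases and $\dot\gamma\in-N_{S_{t(\gamma)}}(\gamma)$ almost everywhere.
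\end{definition}

The main theorem of \cite{DDL} states that every point of $\partial S_b$ is joined to $S_a$ by a trajectory. We also need the following known fact (see \cite{Mor,LMV}).

\begin{lemma}[Trajectories do not separate]\label{lem:unique}
Two trajectories from $\partial S_b$ to $\partial S_a$ meet each leaf $\partial S_t$ at single points $\gamma_1(t),\gamma_2(t)$, which are continuous in $t$, and $\|\gamma_1(t)-\gamma_2(t)\|$ is nondecreasing in $t$.
\end{lemma}
\begin{proof}
The index $t(x)$ is continuous, since the conditions $t(x)\le c$ and $t(x)<c$ mean $x\in S_c$ and $x\in\inter S_c$. This gives the first assertion. Parametrize both curves by the sum of the lengths they have travelled on reaching a given leaf. They become Lipschitz and still satisfy the inclusion. Monotonicity of the normal cone gives $\langle\gamma_1-\gamma_2,\dot\gamma_1-\dot\gamma_2\rangle\le0$ almost everywhere.
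\end{proof}

\begin{definition}[Transition maps]
Suppose $S_a$ and $S_b$ are balls about the origin, of radii $0<r_a<r_b$. The \emph{transition map} $\Phi\colon\Sp\to\Sp$ is defined by requiring that the trajectory from $r_b\theta$ end at $r_a\Phi(\theta)$.

A continuous function $f\colon\R^d\to[0,\infty)$ is \emph{admissible} if it equals $\frac12\|x\|^2$ near the origin and outside some ball, and $\{[f\le t]\}_{t\in[a,b]}$ is a convex foliation whenever $0<a<b$. Its transition map $\Phi_f$ is that of this foliation for small $a$ and large $b$.
\end{definition}

By Lemma~\ref{lem:unique}, $\Phi$ is well defined and $(r_b/r_a)$-Lipschitz. The ratio of the radii must therefore be allowed to depend on the map we wish to realize. Admissible functions can be \emph{concatenated}: using $f_2$ on a large ball and $c^2f_1(\cdot/c)$ outside it, with $c$ large, gives an admissible function with transition map $\Phi_{f_2}\circ\Phi_{f_1}$.

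\begin{lemma}[Necessary conditions]\label{lem:nec}
Suppose the transition map $\Phi$ of a convex foliation is a diffeomorphism. Then it preserves orientation. If the leaves are $C^1$, and their outer unit normal field $\nu$ is Lipschitz and has a $C^1$ restriction to almost every sphere $\|x\|=r$, then $\Phi$ is isotopic to the identity.
\end{lemma}
\begin{proof}
Let $\gamma_\theta$ be the trajectory from $r_b\theta$. By Lemma~\ref{lem:unique}, the maps $\theta\mapsto\gamma_\theta(t)/\|\gamma_\theta(t)\|$ form a homotopy between $\Phi$ and the identity. Hence $\Phi$ has degree one.

For the second assertion, convexity gives $\langle\nu(x),x\rangle\ge r_a$. Trajectories can thus be written as $r\theta(r)$, where
\[
\frac{d\theta}{dr}=\frac{\nu(r\theta)-\langle\nu(r\theta),\theta\rangle\theta}{r\langle\nu(r\theta),\theta\rangle}.
\]
The right side is Lipschitz, and is $C^1$ in $\theta$ for almost every $r$. By dominated convergence the flow is $C^1$ in the initial point, and its differential solves the variational equation, whose coefficients are bounded. We obtain a continuous path of $C^1$ diffeomorphisms from the identity to $\Phi$. Such a path can be smoothed with its endpoints fixed.
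\end{proof}

The next two theorems show that there are no other obstructions. In both, $\phi$ is a diffeomorphism of $\Sp$ and $\eps\in(0,1)$ is arbitrary.

\begin{theorem}[Smooth foliations]\label{thm:smooth}
The following are equivalent.
\begin{enumerate}
\item[(i)] $\phi$ is isotopic to the identity.
\item[(ii)] $\phi$ is the transition map of a convex foliation with $C^1$ unit normal field.
\item[(iii)] $\phi=\Phi_f$ for a smooth admissible $f$ with $\|\nabla^2f-I\|\le\eps$ everywhere.
\end{enumerate}
\end{theorem}

\begin{theorem}[General foliations]\label{thm:general}
The following are equivalent.
\begin{enumerate}
\item[(i)] $\phi$ preserves orientation.
\item[(ii)] $\phi$ is the transition map of a convex foliation.
\item[(iii)] $\phi=\Phi_f$ for an admissible $C^1$ function $f$, smooth off a line segment, such that $\nabla f-\id$ is $\eps$-Lipschitz.
\item[(iv)] $\phi=\Phi_f$ for a smooth admissible $f$ with the following properties. Every level set $[f=t]$, $t>0$, is a smooth positively curved hypersurface. The nonzero critical points lie on one level set, which is a round sphere. The unit normal field on $\R^d\setminus\{0\}$ is continuous, and is smooth off one point.
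\end{enumerate}
\end{theorem}

In each theorem the conditions following (ii) imply (ii), and (ii) implies (i) by Lemma~\ref{lem:nec}. It remains to construct the functions.

\begin{remark}
If $\phi$ is not isotopic to the identity, Lemma~\ref{lem:nec} limits any improvement of Theorem~\ref{thm:general}. The segment in (iii) cannot be replaced by a closed set of zero length. In (iv) the normal field cannot be locally Lipschitz, and the critical level cannot be dispensed with.
\end{remark}

\section{Perturbations of the round foliation}

A \emph{control of length $T$} is a $C^{1,1}$ function $g$ on $\R\times\Sp$ with compact support in $(0,T)\times\Sp$. We associate to it the function
\[
f_g(e^{-s}\theta)=\tfrac12e^{-2(s+g(s,\theta))},\qquad f_g(0)=0.
\]
Since $f_g=\frac12\|x\|^2e^{-2g}$, and the $k$th derivatives of $(s,\theta)$ with respect to $x$ are $O(\|x\|^{-k})$, the map $\nabla f_g-\id$ has Lipschitz constant $O(\|g\|_{C^{1,1}})$. We use only controls so small that this constant and $|g_s|$ are at most $\frac12$. Then $f_g$ is strongly convex and admissible. The Euclidean metric is conformal to $ds^2+d\theta^2$, so $\Phi_{f_g}$ is the time-$T$ map of
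\begin{equation}\label{eq:control}
\frac{d\theta}{ds}=\frac{\nabla_\theta g}{1+g_s}.
\end{equation}

We identify the open upper hemisphere with $\R^n$ through the chart $\xi\mapsto(\xi,1)/\sqrt{1+\|\xi\|^2}$. Compactly supported diffeomorphisms of $\R^n$ thereby become diffeomorphisms of $\Sp$. In this chart the inverse of the round metric is $A(\xi)=(1+\|\xi\|^2)(I+\xi\xi^{T})$. For $r\in(0,1]$, the substitutions $\xi=ry$ and $g(s,\xi)=r^2G(s,y)$ turn \eqref{eq:control} into
\begin{equation}\label{eq:scaled}
\frac{dy}{ds}=\frac{\nabla^rG}{1+r^2G_s},\qquad\text{where }\nabla^r:=A(ry)\nabla_y .
\end{equation}

\begin{lemma}[Exact realization at every scale]\label{lem:exact}
Let $U\subset\R^n$ be bounded and open, let $\eps\in(0,1)$, and let $\chi$ be joined to the identity by an isotopy supported in a compact set $Q\subset U$. There is $T>0$ such that, for every $r\in(0,1]$, $\chi$ is the time-$T$ map of \eqref{eq:scaled} for some $G\in C_c^\infty((0,T)\times U)$ with $\|G\|_{C^2}\le\eps$.
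\end{lemma}

\noindent\textbf{Proof.}
Choose $\varrho>0$ so that the closed $\varrho$-neighborhood $Q'$ of $Q$ lies in $U$, and choose $\vartheta\in C_c^\infty(U)$ equal to $1$ near $Q'$. Constants below may depend on these data, but never on $r$. We write $\|\cdot\|_k$ for the $C^k$ norm in $y$ and use the following standard inequalities, valid when $\|w\|_0\le\frac12$ and $\|Y\|_1\le\frac12$ (see \cite[Appendix A]{Hor} and \cite[II.2]{Ham}):
\begin{equation}\label{eq:tame}
\begin{gathered}
\|uv\|_k\le C_k(\|u\|_0\|v\|_k+\|u\|_k\|v\|_0),\qquad
\|(1+w)^{-1}\|_k\le C_k(1+\|w\|_k),\\
\|u\circ(\id+Y)\|_k\le C_k(\|u\|_k+\|u\|_1\|Y\|_k),\\
\|(\id+Y)^{-1}-\id\|_k\le C_k\|Y\|_k,\qquad
\|u\|_j\le C_k\|u\|_0^{1-j/k}\|u\|_k^{j/k}\quad(j\le k).
\end{gathered}
\end{equation}
Our convention for brackets is $[P,R]=DR\,P-DP\,R$. The first claim is a variant of the decomposition in \cite{AG1}.

\begin{claim}\label{cl:bracket}
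There are smooth functions $a_1,\dots,a_{3n}$ supported in $\supp\vartheta$, and vector fields $c_1,\dots,c_{3n}$ bounded in every $C^k(U)$ uniformly in $r$, such that each smooth vector field $Z$ supported in $Q'$ satisfies
\[
Z=\sum_j\big[\nabla^ra_j,\nabla^r\langle c_j,Z\rangle\big].
\]
\end{claim}
\begin{proof}
For functions $a,b$, put $P=\nabla^ra$, $R=\nabla^rb$, $\pi=P(a)$ and $\kappa=P(b)=R(a)$. The Leibniz rule gives
\begin{align*}
[\nabla^ra^3,\nabla^rb]&=3a^2[P,R]-6a\kappa P,\\
[\nabla^ra^2,\nabla^r(ab)]&=2a^2[P,R]+2a\pi R-2b\pi P,\\
[\nabla^ra,\nabla^r(a^2b)]&=a^2[P,R]+2a\pi R+2(b\pi+a\kappa)P.
\end{align*}
The combination with coefficients $1,-3,3$ is $12b\pi P$. Take $a=\vartheta y_i$ and $b=(A^{-1}Z)_i/(12A_{ii})$, with $A=A(ry)$, and sum over $i$.
\end{proof}

\begin{claim}\label{cl:step}
Let $X$ be a smooth vector field with $\delta:=\|X\|_0>0$ sufficiently small and $\|X\|_1\le\delta^{3/4}$. Put $\lambda=\delta^{-1/26}$, and suppose the closed $2\lambda^{-1/2}$-neighborhood of $\supp X$ lies in $Q'$. For each $\tau\in[\lambda^{-1},1]$ there is a smooth $G$, compactly supported in $(0,\tau)\times\supp\vartheta$, whose time-$\tau$ map $\Psi$ has the following property. The field $X^+:=(\id+X)\circ\Psi^{-1}-\id$ is supported in that neighborhood, and for all $k$
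\begin{gather*}
\|G\|_{C^k}\le C_k\tau^{-k-1}\delta^{-1/2}\|X\|_k,\qquad \|X^+\|_k\le C_k\|X\|_k,\\
\|X^+\|_0\le C\delta^{27/26}(1+\|X\|_{27}).
\end{gather*}
\end{claim}
\begin{proof}
Fix a Schwartz function $\varphi$ of integral one with all higher moments zero, and a cutoff $\varphi_0$ supported in the unit ball and equal to $1$ near $0$. Let $Z$ be the convolution of $X$ with $\lambda^n\varphi(\lambda y)\varphi_0(\lambda^{1/2}y)$. The cutoff changes the kernel by $O(\lambda^{-27})$ in $L^1$. Hence $\supp Z$ lies within $\lambda^{-1/2}$ of $\supp X$, and
\begin{equation}\label{eq:smoothing}
\|Z\|_{k+m}\le C_{k,m}\lambda^m\|X\|_k,\qquad \|X-Z\|_0\le C\lambda^{-27}\|X\|_{27}.
\end{equation}

Fix $3n$ disjoint open intervals in $(0,1)$. On the $j$th choose a nonzero test function $\alpha_j$ that is odd about the midpoint, and let $\bar\alpha_j$ be its compactly supported primitive. The functions $1,\alpha_j',\bar\alpha_j$ are linearly independent there, because a nonzero compactly supported function solves no nontrivial linear equation with constant coefficients. So there is a test function $\beta_j$ on the same interval with
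\begin{equation}\label{eq:moments}
\int\beta_j=0,\qquad\int\alpha_j'\beta_j=0,\qquad\int\bar\alpha_j\beta_j=1.
\end{equation}
Define $G(s,y)=\tau^{-1}H(s/\tau,y)$, where
\[
H(t,y)=\sum_j\Big(\delta^{1/2}\alpha_j(t)a_j(y)+\delta^{-1/2}\beta_j(t)\langle c_j,Z\rangle(y)\Big).
\]
The bound on $G$ follows from $\delta^{1/2}\le\delta^{-1/2}\|X\|_k$. In the time $t=s/\tau$, the velocity field of \eqref{eq:scaled} is
\[
V=\frac{V_1}{1+w},\qquad V_1=\nabla^rH,\qquad w=r^2\tau^{-2}H_t.
\]

Put $N_k=\lambda^4\delta^{-1/2}\|X\|_k$, so that $N_0=\lambda^{-9}$ and $N_1\le\lambda^{-5/2}$. Say that $W$ has \emph{order $m$} if $\|W\|_k\le C_kN_0^{m-1}N_k$ for all $k$, uniformly in $t$. By \eqref{eq:smoothing}, $V_1$, $w$ and their first two space derivatives have order $1$. By \eqref{eq:tame}, orders add under multiplication and are preserved under division by $1+w$. Thus $V$, $DV$ and $D^2V$ have order $1$, the differences $V-V_1$ and $DV-DV_1$ have order $2$, and $V-V_1+wV_1$ has order $3$.

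Write the flow as $\id+Y_t$, so that $Y_t=\int_0^tV\circ(\id+Y)$. Gronwall's lemma and \eqref{eq:tame} show that $Y_t$ has order $1$. Since $N_1$ is small, composition with $\id+\sigma Y_t$, for $\sigma\in[0,1]$, preserves orders. Taylor's formula with integral remainder now shows that $Y_t-\int_0^tV_1$ has order $2$, and then that
\[
Y_1=\int_0^1V_1\,dt-\int_0^1wV_1\,dt+\int_0^1DV_1(t)\Big(\int_0^tV_1\Big)dt+E
\]
with $E$ of order $3$. By \eqref{eq:moments} and integration by parts, the first two integrals vanish and the third is the sum in Claim~\ref{cl:bracket}. Therefore
\[
\Psi=\id+Z+E,\qquad\|E\|_k\le C_kN_0^2N_k=C_k\lambda^{-1}\|X\|_k.
\]
Since $X^+=(X-Z-E)\circ\Psi^{-1}$, both bounds on $X^+$ follow from \eqref{eq:tame} and \eqref{eq:smoothing}.

Finally, a point at distance more than $2\lambda^{-1/2}$ from $\supp X$ moves by $O(\lambda^{-9})$, so it never meets $\supp Z$. Off $\supp Z$ the field $V$ is odd in $t$ about the midpoint of each interval. The point therefore retraces its path and is fixed by $\Psi$.
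\end{proof}

Now let $X_0$ be supported in $Q$, with $\|X_0\|_{27}\le1$ and $\|X_0\|_0\le\bar\delta$. Apply Claim~\ref{cl:step} repeatedly with $\tau_i=2^{-i-1}$ to obtain $G_i$, $\Psi_i$ and $X_{i+1}=X_i^+$, stopping if $X_i=0$. As long as the claim applies, we have
\[
\|X_i\|_{27}\le M^i,\qquad\delta_{i+1}\le M^{i+1}\delta_i^{27/26}
\]
for a constant $M$. If $\bar\delta$ is small, induction gives $\delta_i\le\bar\delta^{(53/52)^i}$. For small $\bar\delta$ this in turn yields
\[
\|X_i\|_1\le C\delta_i^{26/27}M^{i/27}\le\delta_i^{3/4},\qquad\lambda_i\ge2^{i+1},\qquad2\sum_{j\le i}\lambda_j^{-1/2}<\varrho .
\]
So the claim applies at every step. Interpolation gives $\|X_i\|_k\le C_k\delta_i^{3/4}\|X_i\|_{4k}^{1/4}$, and hence, with new constants,
\[
\|G_i\|_{C^k}\le C_k^{\,i+1}\delta_i^{1/4}\|X_0\|_{4k}^{1/4}.
\]
For each $k$ this tends to zero. For $k=2$ it is at most $\eps$ for all $i$, once $\bar\delta$ is small. Placing the $G_i$ on consecutive intervals of lengths $\tau_i$ thus produces a function in $C_c^\infty((0,2)\times U)$ with $C^2$ norm at most $\eps$. Its time-$2$ map is $\id+X_0$, because $\id+X_0=(\id+X_{i+1})\circ\Psi_i\circ\dots\circ\Psi_0$.

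The threshold $\bar\delta$ does not depend on $r$. Subdividing the isotopy writes $\chi$ as a finite composition of such maps $\id+X_0$, and we realize these in succession. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:smooth}.}
Assume (i). By the fragmentation lemma \cite[Chapter 2]{Ban}, $\phi$ is a finite composition of diffeomorphisms, each joined to the identity by an isotopy compactly supported in some open hemisphere. Apply Lemma~\ref{lem:exact} with $r=1$ to each, in a rotated chart, and concatenate. \hfill$\Box$

\begin{corollary}[Prescribed approach to the minimizer]
Let $\phi_1,\phi_2,\dots$ be diffeomorphisms of $\Sp$ isotopic to the identity. There are radii $r_k\downarrow0$ and a strongly convex $C^2$ function, smooth off its minimizer $0$ and with Hessian $I$ there, whose gradient orbit from each $\theta\in\Sp$ passes through all the points $r_k\phi_k(\theta)$.
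\end{corollary}
\begin{proof}
Put $\phi_0=\id$. Realize $\phi_k\circ\phi_{k-1}^{-1}$, with $\eps=2^{-k}$, in successive shells inside the unit ball that shrink to the origin.
\end{proof}

\section{Exotic transition maps}

Let $\phi$ preserve orientation. We may assume $d\ge3$, since on the circle $\phi$ is isotopic to the identity. Let $B_0\subset\R^n$ be the closed ball of radius $\frac1{10}$ about a unit vector. By the disc theorem \cite{Pal}, $\phi$ is isotopic to a diffeomorphism $\psi$ supported in $B_0$. Put
\[
\psi_c(\xi)=c\,\psi(\xi/c)\quad(c>0),\qquad\psi_0=\id.
\]
Each $\psi_c$ with $c>0$ is isotopic to $\phi$. By Theorem~\ref{thm:smooth} and concatenation, it suffices in Theorem~\ref{thm:general}(iii) and (iv) to realize \emph{some} diffeomorphism isotopic to $\phi$.

The next lemma moves $\psi$ across any number of scales with a control of fixed length.

\begin{lemma}[Crossing many scales]\label{lem:scales}
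For each small $\eps>0$ there is $T>0$ with the following property. For every $c\in(0,1]$ and $N\in\{1,2,\dots,\infty\}$ there is a control $g$ of length $T$ with
\[
\Phi_{f_g}=\psi_c\circ\psi_{2^{-N}c}^{-1},\qquad\|g\|_{C^{1,1}}\le\eps,\qquad\|g\|_{C^1}\le\eps c,
\]
supported where $\frac45\,2^{-N}c\le\|\xi\|\le\frac65c$, and smooth off $\xi=0$. In particular, $g$ is smooth if $N$ is finite.
\end{lemma}
\begin{proof}
The isotopy $\psi_1\circ\psi_t^{-1}$, $t\in[\frac12,1]$, is compactly supported in $U=\{\frac25<\|\xi\|<\frac65\}$. Apply Lemma~\ref{lem:exact} to $\chi=\psi_1\circ\psi_{1/2}^{-1}$ with a small tolerance $\eps'$, at each of the scales $r_k=2^{-k}c$, $0\le k<N$. We obtain controls $g_k(s,\xi)=r_k^2G_k(s,\xi/r_k)$ of a common length $T'$. They are supported over $r_kU$, realize $\psi_{r_k}\circ\psi_{r_{k+1}}^{-1}$, and satisfy
\[
\|g_k\|_{C^2}\le C\eps',\qquad\|g_k\|_{C^1}\le C\eps'r_k .
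\]
Annuli $r_kU$ with indices of equal parity are disjoint. Run all even controls simultaneously on $[0,T']$, and all odd ones on $[T',2T']$. The sum converges in $C^1$ and its partial sums have $C^2$ norm at most $C\eps'$. The maps $\psi_{r_k}$ have disjoint supports, so the resulting composition telescopes.
\end{proof}

Taking $c=1$ and $N=\infty$ proves that (i) implies (iii) in Theorem~\ref{thm:general}.

For (iv) we use the fact that very small spheres lose a factor $e^T$ in radius over a very short distance. Lemma~\ref{lem:scales} can therefore be run in a sequence of small \emph{windows} converging to a point. Each window, however, contracts the orbits crossing it by a definite factor, and by Lemma~\ref{lem:unique} this is never undone. We use annular windows, so that each orbit meets only boundedly many, and we arrange for the total contraction to be exactly linear near the central orbit.

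\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:general}, (i)$\Rightarrow$(iv).}
Fix a small $\eps$ and the corresponding $T$ in Lemma~\ref{lem:scales}. Put $K=20e^T$, and let $q\le1/(2K^2)$ be a power of $\frac12$. For a small $\ell_0>0$, to be chosen, and $i\ge0$, set
\[
\ell_i=q^{3i}\ell_0,\qquad\ell_i^*=\ell_{i+2}/q,\qquad\Delta_i=[2\ell_i^*,\ell_i/2].
\]
Put $(\omega_i,\sigma_i)=(K^2,K+1)$ for odd $i$, and $(\omega_i,\sigma_i)=(K,1)$ for even $i$. Constants $C$ below do not depend on $\ell_0$.

\begin{claim}\label{cl:profiles}
There are smooth nondecreasing functions $w_1,w_2,\dots$ on $[0,\infty)$, each vanishing near $0$, with the following properties.
\begin{enumerate}
\item[(a)] $w_m\le C\ell_0q^m$, and $w_m$ is constant on $[C\ell_0q^m,\infty)$.
\item[(b)] The sum $W=\sum_mw_m$ is smooth, $W'\le K+K^2$, and $W(u)=(K+K^2)u$ near $0$.
\item[(c)] There are distinct indices $m(i)\le3i+6$ such that, for $u\in\Delta_i$,
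\[
w_{m(i)}(u)=(\omega_i-1)u,\qquad\sum_{m>m(i)}w_m(u)=\sigma_iu .
\]
\end{enumerate}
\end{claim}
\begin{proof}
Choose a smooth nonincreasing $h$ on $[0,\infty)$, of integral one, equal to $1$ on $[0,\frac12]$ and to $0$ on $[2,\infty)$. Put $h_\ell(u)=\int_0^uh(v/\ell)\,dv$. Then $h_\ell(u)=u$ for $u\le\ell/2$ and $h_\ell(u)=\ell$ for $u\ge2\ell$. For $\ell>\ell'$ the difference $h_\ell-h_{\ell'}$ is nondecreasing and vanishes near $0$.

List the functions $W_i=\omega_i(h_{\ell_i}-h_{\ell_{i+2}})$ in the order
\[
W_1,\ W_0,\ W_3,\ W_2,\ W_5,\ W_4,\ \dots
\]
Their sum is $K^2h_{\ell_1}+Kh_{\ell_0}$, which satisfies (b). The sum of $W_i$ and all later entries is $K^2h_{\ell_i}+Kh_{\ell_{i-1}}$ for odd $i$, and $Kh_{\ell_i}+K^2h_{\ell_{i+3}}$ for even $i$. On $\Delta_i$ it therefore equals
\begin{equation}\label{eq:tail}
(\omega_i-1+\sigma_i)u+b_i,
\end{equation}
where $b_i=0$ for odd $i$ and $b_i=K^2\ell_{i+3}$ for even $i$.

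The function $J_i=(h_{\ell_i^*}-h_{\ell_{i+2}})/(\ell_i^*-\ell_{i+2})$ is nondecreasing and equals $1$ on $\Delta_i$. Replace each entry $W_i$ by the following three, whose sum is $W_i$:
\begin{gather*}
b_iJ_i,\qquad(\omega_i-1)\big(h_{\ell_i}-h_{\ell_{i+2}}+\ell_{i+2}J_i\big),\\
h_{\ell_i}-h_{\ell_i^*}+(\ell_i^*-b_i-\omega_i\ell_{i+2})J_i .
\end{gather*}
They are nondecreasing because $b_i+\omega_i\ell_{i+2}\le2K^2\ell_{i+2}\le\ell_i^*$. Let $(w_m)$ be the resulting list, and $m(i)$ the position of the second piece of $W_i$. On $\Delta_i$ the first two pieces are $b_i$ and $(\omega_i-1)u$, so \eqref{eq:tail} gives (c). The pieces of $W_i$ occupy positions $m\le3i+6$, are bounded by $K^2\ell_i$, and are constant beyond $2\ell_i$. This gives (a).
\end{proof}

We first construct a rotationally symmetric foliation by prescribing its orbits. Write $x=(y,z)\in\R^n\times\R$ and $p=(0,1)$. Fix smooth functions as follows:
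\begin{itemize}
\item $\mu$ is nondecreasing, equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and $\mu(t)=t$ on $[\frac1K,\frac12]$;
\item $\zeta$ is nondecreasing, with $\zeta(z)=1$ for $z\le2$ and $\zeta(z)=z$ for $z\ge3$;
\item $\eta$ takes values in $[0,1]$, and equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$.
\end{itemize}
Let $\mu_m$ be $\mu$ composed with the increasing affine map taking $I_m=[1+\frac1{m+1},1+\frac1m]$ onto $[0,1]$. For $z>0$ and $u\ge0$ define
\[
\rho(z,u)=zu+\eta(u)E(z,u),\qquad E(z,u)=\zeta(z)\sum_m\mu_m(z)w_m(u).
\]
The $k$th derivative of $\mu_m$ is $O(m^{2k})$, so by (a) the function $\rho$ is continuous, and smooth for $u>0$. It equals $zu$ for $z\le1$. By (b), near each point $(z,0)$ with $z>1$ it equals $(z+(K+K^2)\zeta(z))u$. Thus $\rho$ is smooth off $(1,0)$. For $z\le3$, away from that point,
\[
|E|+|E_z|+|E_{zz}|\le C\ell_0,\qquad0\le E_u\le C,\qquad E_{uz}\ge0.
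\]
Consequently, if $\ell_0$ is small, then for $1\le z\le3$ and $u\le1$ we have
\begin{equation}\label{eq:rho}
\tfrac12\le\rho_u\le C,\qquad\rho_{uz}\ge\tfrac12,\qquad u\le\rho_z\le2,\qquad|\rho_{zz}|\le C\ell_0 .
\end{equation}

To each \emph{label} $\xi\in\R^n$ attach the curve
\[
\Gamma_\xi\colon\ z\mapsto\big(\rho(z,\|\xi\|)\,\xi/\|\xi\|,\ z\big),\qquad z>0,
\]
with $\Gamma_0$ the positive vertical axis. These curves fill the upper half-space and foliate it smoothly off $p$. Outside the set $\mathcal C=\{1\le z\le3,\ \|y\|\le z\}$ they run along rays from the origin. For $z\le1$ the ray followed by $\Gamma_\xi$ has chart coordinate $\xi$. For $z\ge3$ it has coordinate
\[
\Lambda(\xi)=\big(u+\eta(u)W(u)\big)\xi/u,\qquad u=\|\xi\|.
\]
The map $\Lambda$ is a compactly supported radial diffeomorphism, linear near $0$. Linear interpolation shows that it is isotopic to the identity.

\begin{claim}\label{cl:background}
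There is a continuous function $F$ on $\R^d$, equal to $\|x\|$ for $z\le1$, for $\|y\|\ge z$, and for large $\|x\|$, with the following properties. Off $\{0,p\}$ it is smooth, and its gradient is nonzero and, for $z>0$, tangent to the curves $\Gamma_\xi$. Its positive level sets are smooth positively curved embedded spheres, and $[F=1]=\Sp$.
\end{claim}
\begin{proof}
Write $r=\|y\|$, and define the slope $v(z,r)$ by $v(z,\rho(z,u))=\rho_z(z,u)$. In the cone $\{r\le z\}$ we have $0\le v\le2$, with $v>0$ for $r>0$. Outside $\mathcal C$ we have $v=r/z$. The meridians orthogonal to the curves $\Gamma_\xi$ solve
\begin{equation}\label{eq:meridian}
\frac{dz}{dr}=-v(z,r).
\end{equation}
Put $F=\|x\|$ outside the open cone, and $F(p)=1$. From any other point, follow \eqref{eq:meridian} with increasing $r$. The solution meets $\{r=z\}$ transversally, and we let $F$ be the norm of the point of intersection. Smooth dependence on initial conditions shows that $F$ is smooth with nonzero gradient off $\{0,p\}$. This includes the axis, near which $v$ is linear in $r$, so that \eqref{eq:meridian} is a smooth equation in the variable $r^2$. Clearly $F=\|x\|$ in the stated regions, and uniqueness of solutions off $p$ gives $F>1$ outside the closed unit ball.

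Follow the meridian $[F=t]$, $t>1$, towards the axis. It is a circle of radius $t$ as long as $z\le1$, and $z$ increases along it. Hence it reaches the axis strictly above $p$. So $[F=t]$ is a smooth embedded sphere and $[F<t]$ is a neighborhood of $p$. This also proves continuity at $p$.

Outside $\mathcal C$ the level sets are pieces of round spheres. In $\mathcal C\setminus\{p\}$, the identities $v_r=\rho_{uz}/\rho_u$ and $v_z+vv_r=\rho_{zz}$ give
\[
-\frac{d^2z}{dr^2}=v_r-vv_z=(1+v^2)\frac{\rho_{uz}}{\rho_u}-v\rho_{zz}.
\]
By \eqref{eq:rho} this is positive when $\ell_0$ is small. Together with $dz/dr<0$ for $r>0$, this shows that all principal curvatures are positive.
\end{proof}

We next locate the windows. Fix $i$ and put $m=m(i)$. For $z\in I_m$ and $u\in\Delta_i$, Claim~\ref{cl:profiles}(c) gives
\[
\rho(z,u)=\big(z+\sigma_i+(\omega_i-1)\mu_m(z)\big)u .
\]
Let $[z_i^-,z_i^+]\subset I_m$ be the interval on which $\mu_m$ increases affinely from $\frac1K$ to $\frac12$. There
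\[
\rho(z,u)=c_i(z-o_i)u,\qquad c_i=1+(\omega_i-1)m(m+1),
\]
for some $o_i<z_i^-$. In this region $\Gamma_\xi$ follows the ray from $O_i=(0,o_i)$ whose direction has chart coordinate $c_i\xi$. Since $2+\sigma_i\le4(\omega_i-1)/K$, we have
\begin{equation}\label{eq:ratio}
\frac{z_i^+-o_i}{z_i^--o_i}\ge\frac{(\omega_i-1)/2}{2+\sigma_i+(\omega_i-1)/K}\ge\frac K{10}=2e^T .
\end{equation}
Moreover $c_i\ell_i\le C(i+1)^2q^{3i}\ell_0$. This tends to zero, and is at most $1$ for all $i$ if $\ell_0$ is small. We now fix $\ell_0$. Put $R_i=z_i^+-o_i$ and
\[
\Omega_i=\big\{O_i+R_ie^{-s}\theta:\ 0\le s\le T,\ \ \theta\text{ has coordinate }c_i\xi\text{ with }\|\xi\|\in\Delta_i\big\}.
\]
The vertical component of each such $\theta$ is at least $\frac12$, so by \eqref{eq:ratio} the window $\Omega_i$ lies in the slab $z_i^-\le z\le z_i^+$. The windows are therefore disjoint, miss the unit ball, and converge to $p$. In $\Omega_i$ the gradient of $F$ points away from $O_i$, so $F$ is a decreasing function of $s$ alone.

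Apply Lemma~\ref{lem:scales} with $c=c_iq\ell_i$ and $2^{-N}=q^3$ to obtain a smooth control $g_i$. In terms of labels it is supported where
\[
\tfrac45q\ell_{i+1}\le\|\xi\|\le\tfrac65q\ell_i ,
\]
an interval interior to $\Delta_i$. Hence $(s,\theta)\mapsto(s+g_i(s,\theta),\theta)$ is a diffeomorphism of $\Omega_i$ equal to the identity near the boundary. These maps, extended by the identity, form a homeomorphism $\Theta$ of $\R^d$ that fixes $p$ and is a diffeomorphism elsewhere. Put $\widetilde F=F\circ\Theta$.

Within $\Omega_i$ the sublevel sets of $\widetilde F$ agree with those of the strongly convex function $f_{g_i}((x-O_i)/R_i)$. Elsewhere they are unchanged. Every positive level set of $\widetilde F$ is thus a smooth positively curved embedded sphere, and so bounds a convex body by Hadamard's theorem. It follows that $P=\frac12\widetilde F^2$ is admissible. Its unit normal field is smooth off $\{0,p\}$. It is continuous at $p$, since $v\to0$ there, and since by \eqref{eq:control} the normal in $\Omega_i$ is tilted by an angle $O(\|g_i\|_{C^1})=O(c_i\ell_i)$.

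Let us compute $\Phi_P$. The axis is a trajectory. Any other trajectory in the upper half-space follows the curves $\Gamma_\xi$, except that on crossing $\Omega_i$ its label is changed by
\[
\Xi_i=\psi_{q\ell_i}\circ\psi_{q\ell_{i+1}}^{-1}.
\]
The maps $\Xi_i$ preserve each of the disjoint balls $q\ell_jB_0$ and fix all other labels. In particular, each trajectory meets only finitely many windows. On $q\ell_jB_0$ with $j\ge1$ only $\Xi_{j-1}$ and $\Xi_j$ act, and they cancel in either order. On $q\ell_0B_0$ only $\Xi_0$ acts. We conclude that
\[
\Phi_P=\psi_{q\ell_0}\circ\Lambda^{-1},
\]
which is a diffeomorphism isotopic to $\phi$.

It remains to smooth $P$ at $p$, where $P=\frac12$, by relabelling its levels. Choose nonnegative $\kappa_j\in C_c^\infty(\R\setminus\{\frac12\})$ whose positivity sets cover $\R\setminus\{\frac12\}$, and put
\[
\beta_0(t)=\sum_j\eps_j\int_{1/2}^t\kappa_j .
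\]
Each term, composed with $P$, vanishes near $p$ and is constant outside a compact set, so it is smooth with bounded derivatives. If $\eps_j>0$ decrease fast enough, both $\beta_0$ and $\beta_0\circ P$ are smooth. Choose a smooth $\beta$ equal to $\frac12+\beta_0$ near $\frac12$ and to the identity outside $[\frac14,1]$, with $\beta'>0$ off $\frac12$. Then $f=\beta\circ P$ is smooth and admissible, and has the same level sets and transition map as $P$. Its nonzero critical points lie on $\Sp$. This completes the proof. \hfill$\Box$

\bigskip
The roundness of the two extreme leaves was only a normalization.

\begin{corollary}[Other extreme leaves]
Let $Q_1,Q_2$ be convex bodies with smooth positively curved boundaries and with the origin in their interiors. Let $\phi\colon\partial Q_1\to\partial Q_2$ be an orientation-preserving diffeomorphism. For all small $c>0$ there is a convex foliation with $S_b=Q_1$ and $S_a=cQ_2$ whose trajectory from each $x\in\partial Q_1$ ends at $c\,\phi(x)$.
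\end{corollary}
\begin{proof}
Minkowski interpolation joins $Q_1$ to a small ball about the origin, and a large ball to $Q_2$, by convex foliations with smooth normal fields. Their trajectories induce orientation-preserving diffeomorphisms $\Phi_1\colon\partial Q_1\to\Sp$ and $\Phi_2\colon\Sp\to\partial Q_2$. Scale the second foliation by $c$. When $c$ is small, there is room between the two for a foliation with transition map $\Phi_2^{-1}\circ\phi\circ\Phi_1^{-1}$, given by Theorem~\ref{thm:general} and padded with concentric spheres.
\end{proof}

\end{document}
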